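# Price of Covert Censorship: Censorship Resistance and Throughput when the Briber Hides Its Target

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiple concurrent proposers are meant to make censorship expensive, since a briber must pay $n$ proposers instead of one. Saraf, Kaklamanis, Wadhwa and Elsheimy find that, against a public bribe, economic censorship resistance (eCR) can grow linearly in $n$ at constant throughput. They ask for upper bounds, and for an analysis of other bribes. We show that the linear growth depends on the proposers knowing what the briber is after.

We consider one block of size $B$, rational proposers who do not collude, and a briber who can commit to private offers. The transaction fee mechanism (TFM) may be asymmetric and randomized, and may pool fees or slash. We require that it be *neutral*: it treats a transaction like a fresh one with the same fee-relevant fields, which anyone can create. Suppose the proposers' common prior gives no transaction probability above $1/K$ of being the target, and each possible target pays at most $t$. Then censoring the target with any probability below one, in every equilibrium, has infimal expected cost at most $(1+2B/K)\,t$, **whatever the number of proposers**.

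For neutral first-price TFMs with equal bids, a hidden target drawn in proportion to inclusion probability therefore has eCR at most $2/\tau+1$ at throughput $\tau$. For large sub-blocks and $2/n\le\tau<1$, a TFM with secret assignments reaches $2/\tau-5/2-o(1)$ against all bribery schemes that do not bind the proposers. This determines the trade-off up to an additive constant. Finally, under the three TFMs of Saraf et al., a known transaction can be censored at arbitrarily small cost if the attack is no more frequent than its accidental exclusion in their equilibrium.

## 1 Introduction

A blockchain with one proposer per block can be made to drop a transaction for about the price of its tip. The leading remedy is to have multiple concurrent proposers (MCP), any one of whom can get a transaction in. The economic argument is due to Fox, Pai and Resnick [2]. If everyone else has been bribed, a proposer who breaks ranks collects the full tip $t$. Each of the $n$ proposers must therefore be offered $t$, and censorship costs $nt$.

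Saraf et al. [1] ask what this protection costs in throughput. They divide a block of size $B$ into $n$ sub-blocks of size $\ell=B/n$, and measure *economic censorship resistance* (eCR) as the adversary's cost relative to the user's. In their simulations of the best of three transaction fee mechanisms (TFMs), eCR grows linearly in $n$ while throughput levels off. Protection then appears to be free: a transaction that sits in one or two sub-blocks is defended by all $n$ proposers.

**Covert bribery.** To break ranks, a proposer must know which transaction to include. The adversary of [1] announces it. But a trader who wants to delay a rival has no reason to tell everyone which transaction that is. A proposer who is not told has to guess, and its sub-block has room for only $\ell$ guesses. Adding proposers does not increase the total number of guesses, which is $B$.

Turning this observation into an attack takes some care. The adversary may not know who would include its target, and if it asks, proposers can lie in order to collect a bribe or learn the target. Under a general TFM, removing one transaction can change every proposer's incentives. Rational proposers also anticipate the attack. This leads to our central question:

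> *If the briber need not reveal its target, how much censorship resistance can any fee mechanism provide at a given throughput?*

### 1.1 Main contributions

Our threat model is as follows. The adversary commits to a publicly known scheme, but its target is private and drawn from a commonly known prior. It may talk privately to each proposer and promise non-negative payments. Proposers cannot bind themselves to the adversary, and do not collude or share messages. Bids are exogenous, and we study a single block.

**A bound for all neutral TFMs (Theorem 10).** If no transaction is the target with probability above $1/K$, and each possible target pays at most $t$, the bribery cost is at most
$$\bigl(1+\min\{n,\,2B/K\}\bigr)\,t .$$
The attack is a *find-and-replace* contract. Proposers show the adversary their drafts. Those whose draft contains the target are paid to swap it for a stand-in with the same bid, and the rest receive a small retainer. A neutral TFM cannot see the swap. Moreover, including the real target looks exactly like including one's own fake transaction, except that someone else pays the fee. Breaking ranks is thus worth at most that fee, however the TFM is designed.

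A similar bound holds without neutrality if a single transaction has bounded influence on each proposer's pay (Theorem 11).

**The trade-off (Corollaries 12 and 15).** Take neutral first-price TFMs, equal bids, and a hidden target drawn in proportion to inclusion probability. As sub-blocks grow, the best eCR at throughput $\tau\in[2/n,1)$ lies between
$$2/\tau-5/2\qquad\text{and}\qquad 2/\tau+1 .$$
The factor 2 arises because a proposer can guess twice, once with its draft and once with its published sub-block. In this setting, eCR of order $n$ forces throughput of order at most $1/n$.

Secrecy is needed for this conclusion. The TFM behind our lower bound has linear eCR at constant throughput when the target is known, even against conditional bribes (Theorem 14).

**Weaker secrecy (Theorems 17 and 18).** Suppose the target is known, but the attack is rare and its timing is hidden. For neutral TFMs without private signals, the cost per attack is governed by the number of copies of the target in equilibrium. For the three TFMs of [1], the cost is zero if the attack is no more frequent than accidental exclusion.

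## 2 Related Work

**Protocol-level censorship resistance.** Garimidi, Neu and Resnick [3] construct an MCP protocol with selective-censorship resistance. As described in [1], Elsheimy et al. study censorship resistance against throughput when a bounded number of proposers are Byzantine. Our proposers are all rational, and we measure resistance in money.

**Transaction fee mechanisms.** Letting a proposer insert fake transactions is standard since Roughgarden [4], and neutrality is a form of the usual symmetry assumption (see Chung and Shi [5]). Garimidi, Heimbach and Roughgarden [6] and Milionis and Babel [7] analyze multi-proposer TFMs with strategic users and no briber.

The closest works to ours are [1], [2] and Stouka, Ma and Thiery [8]. The first two price an open bribe under specific TFMs. The third allows conditional bribes, and treats a proposer's bribe function as an exogenous type. We let the adversary design what each proposer learns. We know of no earlier bound, independent of $n$, on the cost of censorship across a general class of TFMs.

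**Bribery as implementation.** Monderer and Tennenholtz [9] study an outsider who steers a game with non-negative payments. They show that the price of a pure profile is the sum of the players' gains from deviating, which is the logic behind $nt$. They also show that promises which are never paid implement any correlated equilibrium for free. We use that device in Lemmas 9 and 16.

Correlating private instructions with a hidden state is the method of information design [10, 11]. Deviations that combine a lie with disobedience go back to Myerson [12]. Our use of a rare lottery to remove unwanted equilibria is in the spirit of Abreu and Matsushima [13].

**Comparison to inclusion lists.** AUCIL [14] assigns transactions to committee members through a correlated equilibrium and splits tips evenly. Our lower bound uses a variant with secret, independent lists, together with a reward for breaking ranks as in [2]. FairFIL [15] has validators check omissions against their own mempools in order to deter censorship over several slots. Such checks lie outside our model, as does the fixed overhead per bribe that [15] measures.

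## 3 Model and Definitions

There are $n\ge2$ risk-neutral proposers and a shared mempool $M=\{1,\dots,m\}$. Proposers simultaneously publish *sub-blocks*, which are sets of at most $\ell=B/n$ transactions. The block is their union.

Every transaction has a *label* from a finite set. The label holds the fee-relevant fields, such as the bid, a conditional tip, or a hash bucket. It determines the *cap*, the most that the transaction can be charged, including any burn. We write $t_i>0$ for the cap of $i$. Anyone can create a fresh transaction with a given label. In particular, each proposer holds $\ell$ *fakes* of every label, which only it can include.

Nature draws a state $\omega$ from a finite set, and proposer $j$ observes a private signal $z_j(\omega)$. Given $\omega$ and the sub-blocks, the TFM pays each proposer a real amount and charges each included transaction a fee between zero and its cap. The *on-chain utility* $u_j$ is proposer $j$'s payment minus the fees on its fakes. We call this game, without an adversary, the *base game*.

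**Definition 1 (classes of TFMs).** A TFM

1. is *neutral* if, in every state, applying a label-preserving permutation of transactions to all sub-blocks leaves the proposers' payments unchanged and carries each transaction's fee to its image;
2. has *influence at most $\Delta$* if changing which proposers include one mempool transaction, and nothing else, changes each $u_j$ by at most $\Delta$;
3. is *public* if the signals are constant;
4. is *first-price* if every included transaction is charged its cap.

**Remark 2 (examples).** The three TFMs of [1] are neutral and public. The *duplication-penalizing* TFM collects a tip only when there is a sole includer, who receives it. The *even-split* TFM shares each tip among its includers, and the *collective* TFM shares it among all proposers. The last two are first-price. Neutrality also permits conditional tips, priorities among proposers, secret assignments of buckets, issuance and slashing.

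The adversary has a *target* $\theta\in M\cup\{\bot\}$, where $\bot$ means no attack. The target is drawn from a commonly known prior $\mu$, independently of $\omega$. Only the adversary observes it. Let $\alpha=1-\mu_\bot>0$ be the probability of an attack, and let $\mu_{\min}$ be the least positive value of $\mu$. For a set $D$ of transactions, put
$$\mu(D)=\sum_{i\in D\cap M}\mu_i,\qquad w(D)=\sum_{i\in D\cap M}\mu_it_i,\qquad W=\max_{|D|\le2\ell}w(D).$$

**Definition 3 (bribery scheme).** A *scheme* is a finite communication protocol and a payment rule, to which the adversary commits.

Before publication, the adversary exchanges private messages with the proposers and may hand them transactions of its own to include. At this stage it knows $\theta$ but not $\omega$. Messages bind no proposer, and the messages available to a proposer do not depend on its signal.

After publication, the adversary pays non-negative bribes. These may depend on $\theta$, its own coins, the messages, the sub-blocks and $\omega$. Its *spending* is the bribes plus the fees on its own transactions.

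Each proposer maximizes its expected on-chain utility plus bribe. A scheme thus induces a finite game, which has a Nash equilibrium.

**Definition 4 (bribery cost).** Let $\mathrm{Cost}(\mu,s)$ be the infimum of all $X$ for which some scheme satisfies the following in *every* equilibrium:

- given $\theta\ne\bot$, the target is absent from the block with probability at least $s$;
- expected spending is at most $\alpha X$.

Let $\mathrm{Cost}(\mu)=\sup_{s<1}\mathrm{Cost}(\mu,s)$.

This is a cost per attack, and it includes anything spent when $\theta=\bot$.

**Definition 5 (throughput and eCR).** Let $\sigma$ be an equilibrium of the base game in which $i\in M$ is included with probability $x_i$. Its *throughput* is $\tau=\sum_ix_i/B$. Suppose $\tau>0$, the TFM is first-price, and all mempool caps equal $t$. Then
$$\mathrm{eCR}(\sigma)=\mathrm{Cost}(\mu^\sigma)/t,\qquad\text{where }\mu^\sigma_i=x_i/(\tau B).$$

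Throughput agrees with [1] when $m\ge B$. The prior $\mu^\sigma$ gives no weight to transactions that would never be included anyway. Corollary 13 treats unequal bids and the uniform average over the mempool used in [1].

## 4 A Generalized Bribery Contract

We first state the contract and show that a proposer complies if the others do. We then remove the condition on the others.

### 4.1 The Find-and-Replace Contract

**Setup.** For each $i\in M$, the adversary holds a fresh *stand-in* $i'$ with the label of $i$. For a sub-block $Q$ of the base game, define
$$Q^\theta=\begin{cases}(Q\setminus\{\theta\})\cup\{\theta'\}&\text{if }\theta\in Q,\\ Q&\text{otherwise.}\end{cases}$$
Let $L>0$ bound every $|u_j|$ over all states and all profiles made of mempool transactions, fakes and stand-ins.

> **Algorithm 1: Find-and-replace**, with parameter $\varepsilon>0$.
>
> 1. Each proposer privately sends a *draft* $Q$, a sub-block of the base game. Silence counts as the empty draft.
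> 2. If $\theta\in Q$ (a *hit*), reply with $\theta$ and $\theta'$, and set $b=t_\theta$.
> 3. Otherwise reply "*miss*", and set $b=\dfrac{W-w(Q)}{1-\mu(Q)}$.
> 4. Pay the proposer $b+\varepsilon$ if it publishes $Q^\theta$, and nothing otherwise.

For every draft, $b\ge0$ and $\mathbb E[b]=W$. (If $\mu(Q)=1$, a miss never occurs and $w(Q)=W$.)

Fix a proposer $j$ and a signal $z$. Suppose the others have random drafts $Q_{-j}$, with $(\omega,Q_{-j})$ independent of $\theta$, and publish $Q_{-j}^\theta$. For a fixed value of $\theta$, define
$$V(R)=\mathbb E\bigl[u_j(R,Q_{-j},\omega)\mid z\bigr],\qquad U(R,\theta)=\mathbb E\bigl[u_j(R,Q^\theta_{-j},\omega)\mid z\bigr].$$
Let $V^*$ be the maximum of $V$ over $j$'s sub-blocks in the base game. In $U(R,\theta)$, the sub-block $R$ may also contain $\theta'$.

**Lemma 6 (Renaming).** *For a neutral TFM:*

1. *$U(Q^\theta,\theta)=V(Q)$ for every sub-block $Q$ of the base game. In particular, $U(R,\theta)\le V^*$ whenever $\theta\notin R$.*
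2. *$U(R,\theta)\le V^*+t_\theta$ whenever $\theta\in R$.*

*Proof.* For $\theta=\bot$ there is nothing to prove. Otherwise, exchanging $\theta$ and $\theta'$ maps the profile $(Q^\theta,Q^\theta_{-j})$ to $(Q,Q_{-j})$ and fixes all fakes. Neutrality gives the equality in part 1. Every $R$ that omits $\theta$ has the form $Q^\theta$, which gives the inequality.

Now let $\theta\in R$. Since $|R|\le\ell$, proposer $j$ has a fake $f\notin R$ with the label of $\theta$. Apply the cycle $\theta'\mapsto\theta\mapsto f\mapsto\theta'$. It maps $Q^\theta_{-j}$ to $Q_{-j}$, and maps $R$ to a sub-block $\tilde R$ of the base game. Proposer $j$'s payment and the fees on its other fakes are unchanged. It now also pays the fee on $f$, which is at most $t_\theta$. Hence $U(R,\theta)\le V(\tilde R)+t_\theta\le V^*+t_\theta$. ∎

### 4.2 Correctness of the Contract

A *plan* for a proposer with a given signal consists of a draft $Q$ and a sub-block for each reply. The plan *complies* if it publishes the requested sub-block for every $\theta$ in the support of $\mu$.

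**Definition 7 (margin).** The contract has *margin* $\xi>0$ if the following holds for every proposer, every signal, and every way in which the others choose their drafts. If the others comply, each non-complying plan earns at least $\xi$ less than the best complying plan.

**Lemma 8 (Compliance).** *For a neutral TFM, Algorithm 1 has margin $\varepsilon\mu_{\min}$. For every equilibrium $\sigma$ of the base game, drafting according to $\sigma$ and complying is an equilibrium.*

*Proof.* Fix a draft $Q$. By Lemma 6, publishing $Q^\theta$ earns $V(Q)+b+\varepsilon$ after every reply. We claim that publishing any other $R$ earns at most $V^*+b$.

After a hit, this is Lemma 6. After a miss, each $i\notin Q$ is the target with probability $\mu_i/(1-\mu(Q))$. So $R$ earns at most
$$V^*+\frac{w(R\setminus Q)}{1-\mu(Q)}\le V^*+b,$$
because $w(Q)+w(R\setminus Q)=w(Q\cup R)\le W$.

Now average over replies. A complying plan earns $V(Q)+W+\varepsilon$, so the best one earns $V^*+W+\varepsilon$. A non-complying plan earns at most $V^*+W+\varepsilon(1-\mu_{\min})$. This gives the margin. The optimal drafts are exactly the maximizers of $V$, which gives the second claim. ∎

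In these equilibria the target is always censored, and every other mempool transaction fares exactly as under $\sigma$. Algorithm 1 uses no knowledge of the payment rule, the signals or $\sigma$.

To rule out other equilibria, we insure each proposer against the disobedience of others. Insurance alone may not suffice, because different proposers might disobey for different targets. A rare lottery forces these events to overlap.

**Lemma 9 (Insurance).** *Suppose the contract has margin $\xi$. Let $0<\eta<\min\{1,\xi/(4L)\}$ and $H=4Ln/(\eta\mu_{\min})$. Modify the contract in two ways.*

- *With probability $\eta$, the adversary secretly* scrambles*: it treats each proposer $k$ as though the target were an independent sample $\theta_k\sim\mu$. Otherwise $\theta_k=\theta$ for all $k$.*
- *A proposer who publishes the requested sub-block receives an extra $H$ if some other proposer does not.*

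*Then every best response, to any strategies of the other proposers, complies with probability one.*

*Proof.* Fix $j$, its signal and the others' strategies. All probabilities are conditional on that signal. Let $F$ be the event that some other proposer disobeys, and let $\varphi=\Pr[F]$. This event does not depend on $j$'s plan.

Define the *clean payoff* of a plan as its payoff when the others keep their drafts but are treated with target $\theta_j$ and comply. Since $\theta_j\sim\mu$ is independent of the state and the drafts, Definition 7 applies to clean payoffs. The actual and clean profiles coincide unless $F$ occurs or the adversary scrambles. So a plan's actual payoff, excluding $H$, is within $2L(\varphi+\eta)$ of its clean payoff.

Some proposer $k\ne j$ disobeys with probability at least $\varphi/n$. Whether it disobeys depends only on its plan and on $\theta_k$, which has law $\mu$ with or without scrambling. Under scrambling, this event is independent of $\theta_j$. Thus, for each $i$ in the support of $\mu$,
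$$\Pr[F\text{ and }\theta_j=i]\ge\eta\,\mu_{\min}\,\varphi/n .$$
A complying plan collects $H$ on all of $F$. A non-complying plan forfeits it on at least one of these events. The complying plan with the best clean payoff therefore beats every non-complying plan by at least
$$\xi+H\eta\mu_{\min}\varphi/n-4L(\varphi+\eta)=\xi-4L\eta>0 .\qquad∎$$

The promise $H$ is large and must be credible, but it is never paid in equilibrium. An adversary who cannot make this promise still has the equilibria of Lemma 8.

**Theorem 10 (Price of covert censorship).** *For every neutral TFM and every prior,*
$$\mathrm{Cost}(\mu)\le\frac{w(M)+nW}{\alpha}.$$
*In particular, suppose $\alpha=1$, and every possible target $i$ has $\mu_i\le1/K$ and $t_i\le t$. Then*
$$\boxed{\;\mathrm{Cost}(\mu)\le\bigl(1+\min\{n,\,2B/K\}\bigr)\,t.\;}$$

*Proof.* Use Algorithm 1, modified as in Lemma 9. In every equilibrium all proposers comply. So $H$ is not paid, and the target is censored unless the adversary scrambles.

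Expected bribes are $n(W+\varepsilon)$. Expected fees on stand-ins are at most $w(M)$ without scrambling and at most $n\,w(M)$ with it. Letting $\eta\to0$ and then $\varepsilon\to0$ gives the first bound.

For the second, note that $W\le w(M)\le t$ and $W\le2\ell t/K$. ∎

### 4.3 TFMs That Read Transaction Identities

A designer might defeat stand-ins by assigning transactions through a secret function of their full hash. This does not restore growth in $n$ if influence stays bounded. For example, any rule that separately distributes at most $t$ from each transaction, in non-negative shares, has influence at most $t$.

**Theorem 11 (Bounded influence).** *Let the TFM, neutral or not, have influence at most $\Delta$. If $\alpha=1$ and all $\mu_i\le1/K$, where $K>\ell$, then $\mathrm{Cost}(\mu)\le9\Delta B/K$.*

*Proof.* Let $h=\ell/K<1$ and $P=9h\Delta$. Change Algorithm 1 so that it uses no stand-ins and requests $Q\setminus\{\theta\}$. Set $b=4\Delta$ after a hit, and $b=(P-4\Delta\mu(Q))/(1-\mu(Q))$ after a miss. Since $\mu(Q)\le h$, we have $b\ge0$ and $\mathbb E[b]=P$.

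Define $V$ and $U$ as before, with the others now deleting $\theta$. Put $G(R)=\mathbb E_\theta\,U(R\setminus\{\theta\},\theta)$ and $G^*=\max_RG(R)$. Each of $U(R,\theta)$, $U(R\setminus\{\theta\},\theta)$ and $G(R)$ is within $\Delta$ of $V(R)$. Hence
$$U(R,\theta)\le G^*+2\Delta,\qquad U(R\setminus\{\theta\},\theta)\ge G(R)-2\Delta .$$
A complying plan earns $G(Q)+P+\varepsilon$. There are two kinds of non-complying plans.

**Case 1: the plan publishes $R\ne Q$ after a miss.** Hits contribute at most $\mu(Q)(G^*+6\Delta+\varepsilon)$. Using $U(R,\theta)\le U(R\setminus\{\theta\},\theta)+\Delta\mathbf 1[\theta\in R]$, misses contribute at most
$$h\Delta+G(R)-\sum_{\theta\in Q\cap M}\mu_\theta\,U(R\setminus\{\theta\},\theta)\le h\Delta+(1-\mu(Q))\,G^*+2\Delta\mu(Q).$$
The total is at most $G^*+P+\varepsilon h$.

**Case 2: the plan disobeys only on a set $D$ of hits, with $\mu(D)>0$.** On each such hit it gains at most $G^*-G(Q)-\varepsilon$ over complying. It therefore earns at most
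$$G(Q)+P+\varepsilon+\mu(D)\bigl(G^*-G(Q)-\varepsilon\bigr)\le G^*+P+\varepsilon(1-\mu_{\min}).$$

So the contract has margin $\varepsilon\min\{1-h,\mu_{\min}\}$. The proof of Lemma 9 uses neither neutrality nor the form of the requested sub-block, and so applies here. Expected spending is $n(P+\varepsilon)$, and $nP=9\Delta B/K$. ∎

## 5 Deriving the Trade-off with Throughput

### 5.1 Upper Bounds on Economic Censorship Resistance

**Corollary 12 (Trade-off).** *Consider a neutral first-price TFM and a mempool with equal caps. Every equilibrium $\sigma$ with throughput $\tau>0$ satisfies*
$$\mathrm{eCR}(\sigma)\le1+\min\{n,\,2/\tau\}.$$

*Proof.* We have $\mu_i^\sigma\le1/(\tau B)$. Apply Theorem 10 with $K=\tau B$. ∎

With unequal bids, the bound is still independent of $n$, even if proposers learn the target's cap to within a factor of two.

**Corollary 13 (Unequal bids).** *Consider a neutral first-price TFM. Suppose the mempool's caps lie in $J$ intervals of the form $[2^k,2^{k+1})$, and the target is uniform on $M$. For all $s<1$ and $\zeta>0$, some scheme censors each target with probability at least $s$ in every equilibrium, with*
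$$\frac1m\sum_{i\in M}\frac{\mathbb E[\text{spending}\mid\theta=i]}{t_i}\le1+\frac{4JB}{m}+\zeta .$$

*Proof.* Announce the interval $[T,2T)$ containing $t_\theta$, and suppose it holds $K$ transactions. Run the scheme of Theorem 10 for the uniform prior on them, for which $W\le4\ell T/K$.

Up to terms that vanish with $\varepsilon$ and $\eta$, the stand-in adds at most $1$ to the average ratio in this interval, and bribes add at most $nW/T\le4B/K$. The interval has probability $K/m$. Summing over intervals gives the claim. ∎

### 5.2 A Matching TFM

**Setup.** Fix $n$ and a real number $y\in(0,n/2]$, and let $\ell$ be large. Put
$$K=\lceil B/y\rceil,\qquad\gamma=\ell^{-1/3},\qquad r=\lceil\ell^{2/3}\rceil,\qquad a=\ell-r,\qquad q=a/K .$$
Then $\gamma\le1/n$, $2a\le K$, and $q\to y/n$ as $\ell\to\infty$. The mempool has any number $m\ge K$ of transactions, with distinct labels and cap $t$. There are no other labels.

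**Secret-List TFM.** Proposer $j$'s signal is a uniformly random $a$-subset $A_j$ of $[K]=\{1,\dots,K\}$, independent across proposers. A transaction with the label of $i$ has *committee* $N_i=\{j:i\in A_j\}$. Each included transaction is charged $t$, which is distributed as follows.

1. If some committee members include it, they share $t$ evenly.
2. If its committee is nonempty but only outsiders include it, those includers share $(1-\gamma)t$ evenly.
3. Anything not paid out is burnt.

This TFM is neutral and first-price. Note that a proposer cannot prove its list to the adversary before publication (Definition 3).

**Theorem 14 (Lower bounds).** *Let $x=1-(1-y/n)^n$. As $\ell\to\infty$, the secret-list TFM has the following properties.*

1. *Publishing $A_j$ is an equilibrium of the base game, with throughput $x/y+o(1)$.*
2. *For every prior supported on $[K]$, $\mathrm{Cost}(\mu)\ge(2y-\tfrac12-o(1))\,t$.*
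3. *If the prior is a point mass on an element of $[K]$, then $\mathrm{Cost}(\mu)\ge(x-o(1))\,nt$.*

*Parts 2 and 3 hold even if the adversary may choose the equilibrium.*

For the uniform prior on $[K]$, Theorem 10 gives $\mathrm{Cost}(\mu)\le(2y+1)t$. Against this TFM, find-and-replace is thus within $(\frac32+o(1))t$ of the cheapest scheme.

*Proof.* For part 1, suppose the others publish their lists. Each member of $A_j$ earns $j$ a positive amount, other mempool transactions earn nothing, and a fake returns at most its fee. So $A_j$ is a best response. The throughput is $K(1-(1-q)^n)/B\to x/y$.

**Accounting.** Fix any scheme and any one of its equilibria. We use the following notation.

- $X$ is the expected spending, and $S_j$ is the sub-block that $j$ publishes.
- $Z$ is the event that no $S_j$ contains $\theta$, and $\delta=1-\Pr[Z]$.
- $\mathrm{Rev}$ is the expected total that proposers receive from mempool transactions.
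- $\Phi=t\cdot\mathbb E\,|\{i\ne\theta:N_i\ne\emptyset\}|$.

Then
$$\mathrm{Rev}\le\Phi+\delta t,\qquad\sum_j\mathbb E\sum_{i\in A_j\setminus\{\theta\}}\frac{t}{|N_i|}=\Phi .\tag{1}$$
No transaction pays out more than its fee, so the proposers' equilibrium payoffs sum to at most $\mathrm{Rev}+X$. Suppose each $j$ has a unilateral deviation with expected on-chain utility $D_j$. Since bribes are non-negative, the equilibrium conditions give
$$X\ge\sum_jD_j-\mathrm{Rev}.\tag{2}$$
We apply (2) to three deviations.

**First deviation: publish the list.** Let $j$ communicate as in equilibrium and publish $A_j$. Consider a mempool transaction with $c\ge1$ committee members, of whom $k$ include it in equilibrium.

- If $k\ge1$, it contributes $t+(c-k)t/(k+1)$ to $\sum_jD_j$ and $t$ to $\mathrm{Rev}$.
- If $k=0$, it contributes $ct$ to $\sum_jD_j$ and at most $(1-\gamma)t$ to $\mathrm{Rev}$.

In both cases the difference is at least $\gamma t(c-k)$, since $k+1\le n\le1/\gamma$ whenever $k<c$. A transaction with an empty committee contributes nothing to either. By (2),
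$$X\ge\gamma t\sum_j\mathbb E\,|A_j\setminus S_j| .$$
Markov's inequality now gives
$$\sum_j\Pr\bigl[\,|A_j\setminus S_j|>r\,\bigr]\le\frac{X}{\gamma tr}.\tag{3}$$
So a cheap scheme can rarely hide the target among many omissions.

**Second deviation: lie, then publish the list and the omissions.** Let $j$ draw a false list uniformly among the $a$-subsets of $[K]$ disjoint from its true list. It communicates as a proposer with the false list would, and computes the sub-block that such a proposer would publish. It then publishes its true list. It also adds the members of the false list that the computed sub-block omits, provided there are at most $r$ of them.

The false list is uniform and independent of $\theta$ and the other lists. The messages, the others' sub-blocks and the computed sub-block therefore have their equilibrium joint law. We may thus work in the equilibrium probability space, with $A_j$ as the false list and $S_j$ as the computed sub-block. The true list is then an additional uniform $a$-subset $\tilde A_j$ of $[K]\setminus A_j$. The triple $(\tilde A_j,A_{-j},\theta)$ has the same law as $(A_j,A_{-j},\theta)$.

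All payments are non-negative, and we count three disjoint sources of income.

- Each member of $\tilde A_j\setminus\{\theta\}$ pays at least $t$ divided by the size of its true committee. By (1), these amounts sum over $j$ to at least $\Phi$ in expectation.
- If $\theta\in\tilde A_j$ and $Z$ holds, the target pays $t$. This has probability at least $q-\delta$.
- Suppose $\theta\in A_j$, some other list contains $\theta$, $Z$ holds, and $|A_j\setminus S_j|\le r$. Then $j$ is the sole includer of $\theta$ and earns $(1-\gamma)t$. This has probability at least
$$q\bigl(1-(1-q)^{n-1}\bigr)-\delta-\Pr\bigl[\,|A_j\setminus S_j|>r\,\bigr].$$

Summing over $j$ and using (1), (2) and (3),
$$\Bigl(1+\frac1{\gamma r}\Bigr)X\ \ge\ t\,nq\Bigl[1+(1-\gamma)\bigl(1-(1-q)^{n-1}\bigr)\Bigr]-(2n+1)\,\delta t .$$
Taking $s\to1$ in Definition 4 removes the last term. As $\ell\to\infty$, we have $\gamma\to0$, $\gamma r\to\infty$ and $nq\to y$. Therefore
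$$\mathrm{Cost}(\mu)\ge\bigl(2y-y(1-y/n)^{n-1}-o(1)\bigr)\,t .$$
The term $y(1-y/n)^{n-1}$ is largest at $y=1$, where it is at most $\frac12$. This proves part 2.

**Third deviation: add the known target.** If $\theta$ is known, let $j$ communicate as in equilibrium and publish $A_j\cup\{\theta\}$. The target pays at least $(1-\gamma)t$ whenever $Z$ holds and $N_\theta\neq\emptyset$. By (1) and (2),
$$X\ge n(1-\gamma)\,t\,\bigl(1-(1-q)^n-\delta\bigr)-\delta t .$$
Taking $s\to1$ and then $\ell\to\infty$ proves part 3. ∎

**Corollary 15 (Tightness).** *Fix $n\ge3$ and $\tau\in[2/n,1)$. As $\ell\to\infty$, there are neutral first-price TFMs and mempools with equal caps that have equilibria with throughput $\tau+o(1)$ and*
$$\mathrm{eCR}\ge2/\tau-5/2-o(1).$$

*Proof.* The ratio $x/y$ is continuous in $y$. It tends to $1$ as $y\to0$ and is below $2/n$ at $y=n/2$. Choose $y$ with $x/y=\tau$.

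The number $x$ is the probability that a $\mathrm{Bin}(n,y/n)$ variable is positive, so $x\ge y(1-y/n)^{n-1}\ge y(1-x)$. Hence
$$2/\tau=2y+2y(1-x)/x\le2y+2.$$
In the equilibrium of Theorem 14, the prior $\mu^\sigma$ is uniform on $[K]$. Part 2 of that theorem completes the proof. ∎

## 6 Comparing TFMs under Weaker Secrecy

Theorem 10 is strongest when there are many possible targets. For public TFMs, less secrecy is enough. The adversary does not need to ask for drafts, since it can sample them itself.

### 6.1 Known Target, Hidden Timing

We use the following form of the device of [9].

**Lemma 16 (Instructions).** *For a public TFM, suppose the adversary sends each proposer one private message naming a sub-block, and pays for obedience an amount determined by that message. Suppose obedience is strictly optimal after every message when the others obey. Add a payment of $4L$ to each obedient proposer whenever another disobeys. Then obedience is strictly optimal against all strategies.*

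*Proof.* Compare obedience with a fixed alternative. When another proposer disobeys, each of the two on-chain utilities moves by at most $2L$. The extra payment offsets both changes. ∎

**Theorem 17 (Rare attacks).** *Consider a neutral public TFM and a transaction $c\in M$. Let $\bar y_c$ be the largest expected number of copies of $c$ in an equilibrium of the base game. Let $\mu^\alpha$ give probability $\alpha$ to $c$ and $1-\alpha$ to $\bot$. Then*
$$\limsup_{\alpha\to0}\ \mathrm{Cost}(\mu^\alpha,1)\le(1+2\bar y_c)\,t_c .$$

*Proof.* Let $g(Q)=\frac{\alpha t_c}{1-\alpha}\mathbf 1[c\in Q]$. Let $\sigma^\alpha$ be an equilibrium of the base game in which each proposer also receives $g$ of its own sub-block.

The adversary samples drafts from $\sigma^\alpha$, independently of $\theta$. It instructs a proposer with draft $Q$ to publish $Q^\theta$, supplying the stand-in if needed. It pays $g(Q)+t_c\mathbf 1[\theta\in Q]+\varepsilon$ for obedience.

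Suppose the others obey. Put $\Gamma=\max_R\,(V(R)+g(R))\ge V^*$. Every sampled draft attains this maximum. By Lemma 6, obedience earns $\Gamma+\varepsilon$, plus $t_c$ after a hit. We check the alternatives $R$.

- After a hit, $R$ earns at most $V^*+t_c\le\Gamma+t_c$.
- After a miss with $c\in Q$, there is no attack, so $R$ earns $V(R)\le\Gamma$.
- After a miss with $c\notin Q$, an attack has probability $\alpha$. If $c\notin R$, then $R$ earns $V(R)\le\Gamma$. If $c\in R$, it earns at most $(1-\alpha)(\Gamma-g(R))+\alpha(\Gamma+t_c)=\Gamma$.

So Lemma 16 applies, and the target is censored with certainty in every equilibrium.

Let $y^\alpha$ be the expected number of copies of $c$ under $\sigma^\alpha$. The stand-in, the hit payments and the payments $g$ together give
$$\mathrm{Cost}(\mu^\alpha,1)\le t_c\Bigl(1+y^\alpha+\frac{y^\alpha}{1-\alpha}\Bigr).$$
As $\alpha\to0$, we have $g\to0$. Every limit point of $\sigma^\alpha$ is therefore an equilibrium of the base game. By compactness, $\limsup y^\alpha\le\bar y_c$. ∎

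### 6.2 Applying Covert Bribery to Concrete TFMs

Let $m>\ell$, let tips be positive, and take any of the three TFMs of Remark 2. Saraf et al. [1, Section 4] compute inclusion probabilities $p_1,\dots,p_m$ that sum to $\ell$. They show that any distribution on $\ell$-subsets of $M$ with these marginals is a symmetric equilibrium. It remains an equilibrium in our base game, because payments are additive, a fake returns at most its fee, and an empty slot earns nothing.

In this equilibrium, transaction $i$ is left out with probability $d_i=(1-p_i)^n$. The adversary can choose *when* these accidents happen.

**Theorem 18 (Free censorship).** *Under the duplication-penalizing, even-split and collective TFMs, with $m>\ell$ and positive tips:*

1. *If a known transaction $c$ is attacked with probability $\alpha\le d_c$, then $\mathrm{Cost}(\mu^\alpha,1)=0$.*
2. *If $\mu$ is uniform on $K$ transactions, each with $d_i\ge d\ge 0$, then $\mathrm{Cost}(\mu,s)=0$ for all $s\le1-(1-d)^K$.*

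*Proof.* Let $\sigma$ be a symmetric equilibrium with marginals $p$. Take any coupling of $\theta\sim\mu$ with a profile $S\sim\sigma$. The adversary samples $S$ given $\theta$, sends $S_j$ to proposer $j$, and pays $\varepsilon$ for obedience.

On-chain utilities depend only on the sub-blocks, and the instructions have law $\sigma$. Obedience is therefore strictly optimal when the others obey. By Lemma 16, it can be enforced in every equilibrium with spending $n\varepsilon$. It remains to choose the coupling.

For part 1, place the event $\theta=c$ inside the event that $S$ omits $c$. This is possible because $\alpha\le d_c$.

For part 2, we use two known facts.

- For marginals with integer sum $\ell$, there is a distribution on $\ell$-subsets with those marginals whose indicators are negatively associated [16].
- A union of independent negatively associated families is negatively associated. For such a family, non-negative increasing functions of disjoint sets of variables satisfy $\mathbb E\prod f_i\le\prod\mathbb E f_i$ [17].

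Let each proposer's strategy in $\sigma$ be this distribution. Then any $k$ of the possible targets are all included with probability at most $(1-d)^k$.

Form a network with an arc of capacity $1/K$ from the source to each possible target. Add an uncapacitated arc from each target to each profile that omits it, and an arc of capacity $\sigma(S)$ from each profile $S$ to the sink. A finite cut with $k$ targets on the source side has capacity at least
$$\Bigl(1-\frac kK\Bigr)+\bigl(1-(1-d)^k\bigr).$$
This is concave in $k$, so its minimum is attained at $k=0$ or $k=K$, and equals $1-(1-d)^K$. By the max-flow min-cut theorem, there is a flow of that value. Coupling the remaining mass arbitrarily gives the required joint law. ∎

**Takeaways for the baseline.** The baseline of [1] has $m=250$, $B=200$ and $s=0.9$. Its reported throughput under the duplication-penalizing TFM is about $0.65$, so the average transaction is left out with probability about $0.48$. Since $1-0.52^4>0.92$, a target hidden uniformly among just **four** transactions with $d_i\ge0.48$ has bribery cost zero at that $s$. Transactions with higher tips have smaller $d_i$ and need more cover. In general, $K\ge\ln(10)/d$ suffices for $s=0.9$.

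## 7 Conclusion

We priced the censorship of one transaction in one block, when proposers do not collude and the briber commits to a scheme but keeps its intentions private. We found that:

1. Under every neutral TFM, a target hidden uniformly among $K$ transactions of cap at most $t$ costs at most $(1+2B/K)t$ to censor, for any number of proposers.
2. For neutral first-price TFMs with equal bids and large sub-blocks, the best eCR against a hidden target at throughput $\tau\in[2/n,1)$ is $2/\tau+O(1)$.
3. Linear cost at constant throughput remains possible when both the target and the attack are known.
4. Under the three TFMs of [1], the proposers' own randomization lets a sufficiently unpredictable briber censor at arbitrarily small cost.

Three questions remain. The first is the additive gap between Corollaries 12 and 15, which matters most when throughput is close to one.

The second concerns secrecy. Our proposers do not pass on what they learn, and censorship that lasts several blocks gradually reveals its target. A protocol that rewards proposers for exposing the target before publication might recover some of the protection of the public model.

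Finally, our upper bounds leave room for TFMs that both read transaction identities and let one transaction move a proposer's pay by much more than its fee. Within our model, any design that makes a well-hidden target cost order $n$ fees at constant throughput must have both features.

## References

[1] A. Saraf, I. Kaklamanis, S. Wadhwa, F. Elsheimy. Price of Censorship: Censorship Resistance and Throughput under Rational Concurrent Proposers. AFT 2026. arXiv:2607.16995.

[2] E. Fox, M. Pai, M. Resnick. Censorship Resistance in On-Chain Auctions. AFT 2023. arXiv:2301.13321.

[3] P. Garimidi, J. Neu, M. Resnick. Multiple Concurrent Proposers: Why and How. arXiv:2509.23984.

[4] T. Roughgarden. Transaction Fee Mechanism Design. EC 2021.

[5] H. Chung, E. Shi. Foundations of Transaction Fee Mechanism Design. SODA 2023.

[6] P. Garimidi, L. Heimbach, T. Roughgarden. Transaction Fee Mechanism Design for Leaderless Blockchain Protocols. arXiv:2505.17885.

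[7] J. Milionis, K. Babel. Bayesian Analysis of Inclusion Transaction Fee Mechanisms with Multiple Concurrent Proposers. arXiv:2610.26570.

[8] A.-P. Stouka, J. Ma, T. Thiery. Multiple Proposer Transaction Fee Mechanism Design: Robust Incentives Against Censorship and Bribery. arXiv:2505.13751.

[9] D. Monderer, M. Tennenholtz. K-Implementation. *Journal of Artificial Intelligence Research* 21, 2004.

[10] E. Kamenica, M. Gentzkow. Bayesian Persuasion. *American Economic Review* 101, 2011.

[11] D. Bergemann, S. Morris. Bayes Correlated Equilibrium and the Comparison of Information Structures in Games. *Theoretical Economics* 11, 2016.

[12] R. Myerson. Optimal Coordination Mechanisms in Generalized Principal–Agent Problems. *Journal of Mathematical Economics* 10, 1982.

[13] D. Abreu, H. Matsushima. Virtual Implementation in Iteratively Undominated Strategies: Complete Information. *Econometrica* 60, 1992.

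[14] S. Wadhwa, J. Ma, T. Thiery, B. Monnot, L. Zanolini, F. Zhang, K. Nayak. AUCIL: An Inclusion List Design for Rational Parties. IACR ePrint 2025/194.

[15] P. Spiesberger, H. Hartenstein. Accountable Transaction Inclusion Lists: Enhancing Ethereum's Censorship Resistance. arXiv:2607.22040.

[16] D. Dubhashi, J. Jonasson, D. Ranjan. Positive Influence and Negative Dependence. *Combinatorics, Probability and Computing* 16, 2007.

[17] K. Joag-Dev, F. Proschan. Negative Association of Random Variables with Applications. *Annals of Statistics* 11, 1983.
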